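\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\hX}{\mathbb{H}(\mathbb{X})}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{On Sharp Domination Conditions for\\ Convergence of Shannon Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Piera and Parada gives convergence of entropy and of Kullback--Leibler divergence when the likelihood ratios with respect to a limit $\mu$ of finite entropy are uniformly bounded and tend to one. We replace boundedness by the domination condition $\mu_n(A)\le\mu(A)+\gamma(\mu(A))$, with $\gamma$ a concave modulus. On $\R^k$ and on countable alphabets, we find integral tests on $(\mu,\gamma)$ that are necessary and sufficient for the conclusion to hold along all such sequences, and we obtain rates. The proofs use two bounds for the entropy difference of arbitrary laws of finite entropy, in terms of the areas between their concentration functions. On $\R^k$ the first bound is attained for all values of these areas. The second gives, under convergence in variation and a mild growth condition, a necessary and sufficient condition for entropy convergence along an individual sequence, without tightness or uniform integrability of the entropy integrands.
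\end{abstract}

\begin{center}\small
\textbf{Index Terms.} Shannon entropy, Kullback--Leibler divergence, dominated convergence, decreasing rearrangement, modulus of continuity, weak convergence, $f$-divergence
\end{center}

\section{Introduction}\label{intro}

Limit theorems and estimation procedures in information theory often require passing to the limit in an entropy. On an infinite alphabet this step can fail even under convergence in variation \cite{HY}, because a vanishing amount of mass may be spread very thinly or, for densities, concentrated very tightly.

Several conditions exclude this behavior. Godavarti and Hero \cite{GH} and Ghourchian, Gohari and Amini \cite{GGA} assume bounds on densities and moments. For discrete sources, Harremo\"es \cite{PH} proves continuity under convergence in divergence when the limit is power dominated. The main theorem of Piera and Parada \cite[Theorem 4.1]{PP} asks only that the limit $\mu$ have finite entropy. It states that if $d\mu_n/d\mu\to1$ $\mu$-almost everywhere and
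\begin{equation}\label{bounded}
\sup_n\left\|\frac{d\mu_n}{d\mu}\right\|_{L^\infty(d\mu)}<\infty,
\end{equation}
then the divergences $\DD[\mu_n\|\mu]$ tend to zero and the entropies $\HH[\mu_n]$ tend to $\HH[\mu]$. Silva and Parada \cite{SP} give discrete variants that allow mass outside the support of $\mu$.

The closest recent work is that of Godavarti \cite{G}. He derives the qualitative entropy convergence results of \cite{GH,GGA,PP} from Vitali's theorem: if the densities $p_n$ converge in measure, it suffices that the integrands $p_n|\log p_n|$ be uniformly integrable and tight. On bounded domains this is also necessary. He leaves open a characterization without tightness, and does not treat rates or weak convergence.

The purpose of this paper is to determine exactly how far (\ref{bounded}) can be relaxed. That condition is the linear case of
\begin{equation}\label{dom}
\mu_n(A)\le\mu(A)+\gamma(\mu(A))\quad\text{for all $n$ and all measurable $A$},
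\end{equation}
where $\gamma$ is concave, nondecreasing and continuous, with $\gamma(0)=0$. Every sequence $\mu_n\ll\mu$ that converges to $\mu$ in variation satisfies (\ref{dom}) for some $\gamma$. Let $\mu$ have finite differential entropy, and let $F_\mu(v)$ be the largest mass that it gives to a set of volume at most $v$. Our main result, Theorem \ref{main}, is that the Piera--Parada theorem holds with (\ref{dom}) in place of (\ref{bounded}) if and only if
\begin{equation}\label{test}
\int_0^1\gamma(F_\mu(v))\frac{dv}{v}+\int_1^\infty\gamma(1-F_\mu(v))\frac{dv}{v}<\infty.
\end{equation}
When (\ref{test}) holds we obtain explicit rates, and when it fails the entropies can be unbounded. For small $\gamma$, the two integrals are asymptotically the largest possible loss and the largest possible gain of entropy. As a consequence, for superlinear $f$-divergences with a finite generator that is strictly convex at one, we characterize the limits of finite entropy at which convergence in divergence forces convergence of entropy.

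The proofs compare entropies through the areas between $F_\mu$ and $F_\nu$, measured with $dv/v$. On $\R^k$ we find the best upper and lower bounds on $\HH[\nu]-\HH[\mu]$ in terms of the two areas. In particular, for any two laws of finite entropy, $\Delta=|\HH[\nu]-\HH[\mu]|$ satisfies the sharp inequality
\begin{equation}\label{intromod}
\Delta-\log(1+\Delta)\le\int_0^\infty|F_\mu(v)-F_\nu(v)|\frac{dv}{v}.
\end{equation}
Sharp bounds in terms of variation require a constraint on alphabet size or energy \cite{A,BDJS}, and the Wasserstein bounds of Polyanskiy and Wu \cite{PW} require regular densities. Neither is needed here. Along a weakly convergent sequence, the right side of (\ref{intromod}) tends to zero exactly when the hypotheses of \cite[Theorem 8]{G} hold, so (\ref{intromod}) gives a rate in every instance of that theorem.

A second inequality reaches sequences to which Vitali's theorem does not apply. Suppose that all entropies are finite and $\|\mu_n-\mu\|_V\log(2+\int p_n|\log p_n|)\to0$. Then the entropies converge if and only if the \emph{signed} area between $F_\mu$ and $F_{\mu_n}$ tends to zero. This answers the question in \cite{G} under the stated growth condition.

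The paper is arranged as follows. Section \ref{prelim} fixes notation and expresses entropy through rearrangements. Section \ref{areas} proves the two inequalities and their consequences for individual sequences. Section \ref{general} establishes the integral test for differential entropy, and Section \ref{discrete} treats discrete sources. Section \ref{concl} reviews the scope of the results.

\section{Preliminary Elements}\label{prelim}

This section collects the notation and the standard facts used below. Logarithms are natural, $x_\pm\doteq\max\{\pm x,0\}$, and $x\wedge y\doteq\min\{x,y\}$.

\subsection{Definitions}

In the \emph{differential setting}, $\X$ is a Borel subset of $\R^k$ and $\lambda$ is Lebesgue measure. In the \emph{discrete setting}, $\X$ is countable and $\lambda$ is counting measure. The probability measures $\mu,\nu,\mu_n$ have densities $p,q,p_n$ with respect to $\lambda$. We write $\hX$ for the set of $\mu$ with $\int p|\log p|\,d\lambda<\infty$; this is what finite entropy means throughout. We set
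\[
\HH[\mu]\doteq-\int p\log p\,d\lambda,\qquad
\DD[\nu\|\mu]\doteq\int\log\frac{d\nu}{d\mu}\,d\nu\quad(\nu\ll\mu),
\]
and write $h(Y)$ for the differential entropy of a real random variable $Y$. The set $\hX$ is convex, and for $\mu,\sigma\in\hX$ and $0<\delta<1$ the usual mixture bounds give
\begin{equation}\label{mix}
0\le\HH[(1-\delta)\mu+\delta\sigma]-(1-\delta)\HH[\mu]-\delta\HH[\sigma]\le\delta\log(e/\delta).
\end{equation}

The distance in variation is $\|\nu-\mu\|_V\doteq\int|q-p|\,d\lambda=2\sup_A(\nu(A)-\mu(A))$. Weak convergence is denoted by $\mu_n\Rightarrow\mu$; in the discrete setting it coincides with pointwise convergence and with convergence in variation. For $\mu_n\ll\mu$, convergence of $d\mu_n/d\mu$ to $1$ $\mu$-almost everywhere implies convergence in variation, by Scheff\'e's lemma. It is in turn implied by $\sum_n\|\mu_n-\mu\|_V<\infty$.

\subsection{Concentration functions}

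Let $p^*$ be the nonincreasing rearrangement of $p$, that is, the nonincreasing right-continuous function on $(0,\infty)$ for which $\{p^*>s\}$ has length $\lambda\{p>s\}$ for each $s>0$ \cite[Chapter 2]{BS}. It is a probability density in both settings. Put
\[
F_\mu(v)\doteq\int_0^vp^*(x)\,dx,\qquad T_\mu\doteq1-F_\mu.
\]
The function $F_\mu$ is concave, and $\mu(A)\le F_\mu(v)$ whenever $\lambda(A)\le v$. Equality holds for some such set, which we call \emph{optimal}; in the discrete setting this is asserted for integer $v$ only. Since
\[
\int p^*\wedge q^*=\int_0^\infty\lambda\{p>s\}\wedge\lambda\{q>s\}\,ds\ge\int p\wedge q\,d\lambda,
\]
we have
\begin{equation}\label{contr}
2\sup_v|F_\mu(v)-F_\nu(v)|\le\int|p^*-q^*|\le\|\nu-\mu\|_V.
\end{equation}

\begin{definition}
The log-rank of $\mu$ is $Y_\mu\doteq\log R$, where $R$ has density $p^*$. The areas between $\mu$ and $\nu$ are
\[
W_\pm(\mu,\nu)\doteq\int_0^\infty(F_\mu(v)-F_\nu(v))_\pm\frac{dv}{v},\qquad W\doteq W_++W_-.
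\]
\end{definition}

The log-rank has distribution function $F_\mu(e^y)$ and density $g_\mu(y)=e^yp^*(e^y)$. Thus
\begin{equation}\label{moments}
\E(Y_\mu)_+=\int_1^\infty T_\mu(v)\frac{dv}{v},\qquad \E(Y_\mu)_-=\int_0^1F_\mu(v)\frac{dv}{v}.
\end{equation}
Under the quantile coupling, $\E(Y_\nu-Y_\mu)_\pm=W_\pm(\mu,\nu)$. Hence $W$ is the Wasserstein distance of order one between log-ranks. For integrable variables, convergence in this distance is equivalent to convergence in law together with uniform integrability.

\subsection{Entropy and log-rank}

Part (i) of the next lemma is Khinchin's representation of a monotone density. The equivalence in (ii) is classical for discrete laws; see \cite{Wy}.

\begin{lemma}\label{rank}
In either setting the following hold.
\begin{enumerate}
\item $Y_\mu$ has the law of $Z-\zeta$, where $\zeta$ is exponential with mean one and $Z$ is independent of $\zeta$.
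\item $\mu\in\hX$ if and only if $\E|Y_\mu|<\infty$. In that case $h(Y_\mu)$ is finite and $\HH[\mu]=\E Y_\mu+h(Y_\mu)$.
\item If $X_n$ has law $\mu_n$, then $\{\log p_n(X_n)\}$ is uniformly integrable if and only if $\{Y_{\mu_n}\}$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p^*(v)=m((v,\infty))$ for a measure $m$. Then $z\,m(dz)$ is a probability measure, and $p^*$ is the corresponding mixture of the uniform densities on $(0,z)$. Taking logarithms gives (i).

Let $Y=\log R=Y_\mu$. If $X$ has law $\mu$, then $\log p(X)$ has the law of $\log p^*(R)=\log g_\mu(Y)-Y$. Since $vp^*(v)\le1$, we have $g_\mu\le1$. The variable $\xi\doteq(-\log g_\mu(Y)-|Y|/2)_+$ satisfies
\[
\Pr(\xi>t)\le\int_\R e^{-t-|y|/2}dy=4e^{-t}\qquad(t\ge0),
\]
and
\begin{equation}\label{compare}
\tfrac12|Y|-\xi\le|\log p^*(R)|\le\tfrac32|Y|+\xi.
\end{equation}
The tail bound does not depend on $\mu$, so (ii) and (iii) follow.
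\end{proof}

In particular, for $\mu,\nu\in\hX$ and $W_\pm=W_\pm(\mu,\nu)$,
\begin{equation}\label{split}
\HH[\nu]-\HH[\mu]-(W_+-W_-)=h(Y_\nu)-h(Y_\mu).
\end{equation}

\section{Convergence of Entropy: Characterization in Terms of Concentration Functions}\label{areas}

In this section we bound the right side of (\ref{split}) in two ways, both valid in either setting. We begin with an example that will turn out to be extremal.

Let $\mu_0$ be uniform on $(0,1)$, so that $Y_{\mu_0}=-\zeta$ and $h(Y_{\mu_0})=1$. For $0<a<1$ and $K\ge1/a$, put $\ell=aK$ and $s=(1-a)K$. Let $\nu$ have the nonincreasing density
\begin{equation}\label{example}
q(v)=\begin{cases}\ell^{-1}(v/a)^{1/\ell-1},&0<v\le a,\\ \ell^{-1}(v/a)^{-1/s-1},&v>a.\end{cases}
\end{equation}
Then $Y_\nu$ has the asymmetric Laplace density
\begin{equation}\label{laplace}
\kappa(y)=\frac1{\ell+s}\exp\left(-\frac{(y-\log a)_+}{s}-\frac{(y-\log a)_-}{\ell}\right),
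\end{equation}
whose entropy is $1+\log K$. We have $F_\nu\ge F_{\mu_0}$ on $(0,a]$ and $F_\nu\le F_{\mu_0}$ on $[a,\infty)$. Integration gives
\begin{equation}\label{exvalues}
\begin{gathered}
W_-+a=a^2K,\qquad W_++a-1-\log a=(1-a)^2K,\\
h(Y_\nu)-h(Y_{\mu_0})=\log K.
\end{gathered}
\end{equation}
These formulas lead us to define, for $x,y\ge0$,
\[
\Lambda(x,y)\doteq2\log\inf_{0<a\le1}\left(\sqrt{x+a-1-\log a}+\sqrt{y+a}\right).
\]

The proof of the next theorem transports the logarithm of a smoothed density along a coupling, an idea taken from Polyanskiy and Wu \cite{PW}. Lemma \ref{rank}(i) is what allows us to use it without any regularity assumption.

\begin{theorem}\label{sharp}
Let $\mu,\nu\in\hX$ and $W_\pm=W_\pm(\mu,\nu)$. Then
\[
-\Lambda(W_-,W_+)\le\HH[\nu]-\HH[\mu]-(W_+-W_-)\le\Lambda(W_+,W_-).
\]
For $\X=\R^k$, each bound is attained for every prescribed value of $(W_+,W_-)\in[0,\infty)^2$.
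\end{theorem}

\begin{proof}
By symmetry it suffices to treat the upper bound. Fix arbitrary $a\in(0,1]$ and $\ell,s>0$, and define $\kappa$ by (\ref{laplace}). Write $Y_\mu=Z-\zeta$ and consider the probability density $u(y)\doteq\E\kappa(y-Z)$. Every translate of $\kappa$, and therefore also $u$, satisfies
\[
u(y')\ge u(y)\exp\left(-\frac{(y'-y)_+}{s}-\frac{(y'-y)_-}{\ell}\right).
\]
In particular $\log u$ is Lipschitz, so the expectations below are finite. Gibbs' inequality and the quantile coupling give
\[
h(Y_\nu)\le-\E\log u(Y_\nu)\le-\E\log u(Y_\mu)+\frac{W_+}{s}+\frac{W_-}{\ell}.
\]
The densities $g_\mu$ and $u$ are obtained from the law of $-\zeta$ and from $\kappa$ by adding the same independent variable $Z$. By the data processing inequality for divergence,
\begin{align*}
-\E\log u(Y_\mu)-h(Y_\mu)&\le-\E\log\kappa(-\zeta)-1\\
&=\log(\ell+s)-1+\frac{a-1-\log a}{s}+\frac a\ell.
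\end{align*}
Here we used $\E(\zeta+\log a)_+=a$ and $\E(\zeta+\log a)_-=a-1-\log a$. Consequently
\begin{equation}\label{linear}
h(Y_\nu)-h(Y_\mu)\le\log(\ell+s)-1+\frac{B}{s}+\frac{C}{\ell},
\end{equation}
where $B=W_++a-1-\log a$ and $C=W_-+a$. Take $s=\sqrt B(\sqrt B+\sqrt C)$ and $\ell=\sqrt C(\sqrt B+\sqrt C)$, letting $s\downarrow0$ if $B=0$. The right side becomes $2\log(\sqrt B+\sqrt C)$, and (\ref{split}) gives the upper bound.

Now prescribe $(W_+,W_-)=(x,y)$. Suppose first that $x>0$. The difference
\[
\frac{y+a}{a^2}-\frac{x+a-1-\log a}{(1-a)^2}
\]
tends to $+\infty$ as $a\downarrow0$ and to $-\infty$ as $a\uparrow1$. Choose a zero $a$, and let $K\ge1/a$ be the common value of the two fractions. By (\ref{exvalues}), the example has areas $x,y$, and $h(Y_\nu)-h(Y_{\mu_0})=\log K\ge\Lambda(x,y)$. So equality holds.

If $x=0$, take $F_\nu(v)=v^{1/(1+y)}$ on $(0,1)$. The areas are $0,y$, and $h(Y_\nu)-h(Y_{\mu_0})=\log(1+y)\ge\Lambda(0,y)$. Finally, every nonincreasing density on $(0,\infty)$ is the rearrangement of a radial density on $\R^k$.
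\end{proof}

From now on, $\psi(t)\doteq t-\log(1+t)$. This is an increasing bijection of $[0,\infty)$.

\begin{corollary}\label{modulus}
Let $\mu,\nu\in\hX$ and $\Delta=\HH[\nu]-\HH[\mu]$. Then $\psi(\Delta_\pm)\le W_\pm$. In particular,
\[
|\Delta|\le\psi^{-1}(W)\le W+\sqrt{2W}.
\]
On $\R^k$, equality $|\Delta|=\psi^{-1}(W)$ occurs for every value of $W$.
\end{corollary}

\begin{proof}
If $\Delta>0$, use (\ref{split}) and (\ref{linear}) with $\ell=1$, $s=\Delta$ and $a=1/(1+\Delta)$. The result is
\[
1+\Delta\le(1+1/\Delta)\bigl(W_++\log(1+\Delta)\bigr),
\]
that is, $\psi(\Delta)\le W_+$. The case $\Delta<0$ is symmetric. The bound on $\psi^{-1}$ follows from $1+t+t^2/2\le e^t$ with $t=\sqrt{2W}$. For equality, take $K=1/a=1+t$ in (\ref{example}), which gives $W_-=0$, $W_+=\psi(t)$ and $\Delta=t$.
\end{proof}

\begin{remark}
Two cases with a uniform reference law are known. If $\mu$ is a point mass and $q_1\ge q_2\ge\cdots$, the corollary gives $\psi(\HH[\nu])\le1+\sum_iq_i\log i$, a form of the Alon--Orlitsky bound for one-to-one codes \cite{AO}. If $\mu=\mu_0$ and $\nu$ is carried by $(0,1)$, the choice $a=1$ gives $\psi(W_-)\le\int q\log q$. This is the sharp $L\log L$ maximal inequality \cite{Gi,PH2}.
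\end{remark}

When the two laws are close in variation, the entropy difference is close to the signed area $W_+-W_-$, even if both areas are large. We prove this with a maximal coupling, a device familiar from finite alphabets \cite{Sa}.

\begin{theorem}\label{signed}
Let $\mu,\nu\in\hX$ and $\|\nu-\mu\|_V\le2\eps$, where $0<\eps\le1$. Then
\[
\bigl|\HH[\nu]-\HH[\mu]-(W_+-W_-)\bigr|\le\eps\log\frac{2e^2(1+W)}{\eps^2}.
\]
\end{theorem}

\begin{proof}
Put $g=g_\mu$ and $\delta=\frac12\int|g_\nu-g|$. By (\ref{contr}), $\delta\le\eps$. Also $\delta<1$, since $p^*$ and $q^*$ are both positive near zero. We may assume $\delta>0$, and then $W>0$.

Couple $Y=Y_\mu$ and $Y'=Y_\nu$ as follows. With probability $1-\delta$ they are equal, with density $(g\wedge g_\nu)/(1-\delta)$. On the remaining event $G$, use the quantile coupling of the densities $(g-g_\nu)_+/\delta$ and $(g_\nu-g)_+/\delta$. The distribution functions of these two densities differ by $(F_\mu(e^y)-F_\nu(e^y))/\delta$. Hence $\E|Y-Y'|=W$.

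Let $b=W/\delta$, and let $\tilde g$ be the convolution of $g$ with $e^{-|t|/b}/(2b)$. Monotonicity of $p^*$ gives $g(y-t)\ge e^{-t}g(y)$ for $t\ge0$. Therefore
\[
\tilde g(y')\ge e^{-|y-y'|/b}\,\tilde g(y)\ge e^{-|y-y'|/b}\frac{g(y)}{2(1+b)}.
\]
For the density $u=(1-\delta)g+\delta\tilde g$ we obtain
\[
\log\frac{g(Y)}{u(Y')}\le
\begin{cases}-\log(1-\delta)&\text{off }G,\\[2pt]
\log\dfrac{2(1+b)}{\delta}+\dfrac{|Y-Y'|}{b}&\text{on }G.\end{cases}
\]
Take expectations, and use Gibbs' inequality and $-(1-\delta)\log(1-\delta)\le\delta$. This gives
\[
h(Y')-h(Y)\le2\delta+\delta\log\frac{2(\delta+W)}{\delta^2}\le\delta\log\frac{2e^2(1+W)}{\delta^2}.
\]
The last expression increases with $\delta\in(0,1]$. Symmetry and (\ref{split}) complete the proof.
\end{proof}

\begin{corollary}\label{notight}
Let $\mu,\mu_n\in\hX$ satisfy
\begin{equation}\label{growth}
\|\mu_n-\mu\|_V\,\log\left(2+\int p_n|\log p_n|\,d\lambda\right)\to0.
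\end{equation}
Then $\HH[\mu_n]\to\HH[\mu]$ if and only if $\int_0^\infty(F_\mu(v)-F_{\mu_n}(v))\,dv/v\to0$.
\end{corollary}

\begin{proof}
By (\ref{compare}), $W(\mu,\mu_n)\le\E|Y_\mu|+2\int p_n|\log p_n|\,d\lambda+8$. Thus the error term in Theorem \ref{signed} tends to zero.
\end{proof}

\begin{remark}\label{growthsharp}
Condition (\ref{growth}) holds whenever $\mu_n\to\mu$ in variation and $\int p_n|\log p_n|$ is bounded, as in the non-tight Example 6 of \cite{G}. It cannot be weakened to boundedness of its left side. Indeed, let $Z_n$ be $0$ with probability $1-1/n$ and uniform on $[-e^n,e^n]$ otherwise, and let $\mu_n$ be the law of $e^{Z_n-\zeta}$. Then $\|\mu_n-\mu_0\|_V\le2/n$ and $\int p_n|\log p_n|=O(e^n)$. The signed area is $\E Z_n=0$, whereas (\ref{split}) and concavity give $\HH[\mu_n]-\HH[\mu_0]\ge(\log(2e^n)-1)/n\to1$.
\end{remark}

We now turn to weak convergence. By the de la Vall\'ee Poussin criterion, assertion (iii) below is the hypothesis of \cite[Theorem 8]{G}. The use of strict concavity to pass from weak to strong convergence is classical; see \cite{BL}.

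\begin{theorem}\label{weak}
Let $\mu,\mu_n\in\hX$ with $\mu_n\Rightarrow\mu$, and let $X_n$ have law $\mu_n$. The following assertions are equivalent.
\begin{enumerate}
\item $W(\mu,\mu_n)\to0$.
\item $\{(Y_{\mu_n})_+\}$ is uniformly integrable and $\HH[\mu_n]\to\HH[\mu]$.
\item $\{\log p_n(X_n)\}$ is uniformly integrable and $\|\mu_n-\mu\|_V\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider first any $\sigma_n\in\hX$ with $\sigma_n\Rightarrow\mu$ and $\{(Y_{\sigma_n})_+\}$ uniformly integrable. The last condition means that $\sup_n\int_N^\infty T_{\sigma_n}\,dv/v\to0$ as $N\to\infty$. We claim that
\begin{equation}\label{usc}
W_+(\mu,\sigma_n)\to0\quad\text{and}\quad\limsup_n\HH[\sigma_n]\le\HH[\mu].
\end{equation}
In the differential setting, let $v'<v$ and enclose an optimal set for $F_\mu(v')$ in an open set $O$ of volume at most $v$. The portmanteau theorem gives $\liminf F_{\sigma_n}(v)\ge\mu(O)\ge F_\mu(v')$. Letting $v'\uparrow v$, we see that $(F_\mu-F_{\sigma_n})_+\to0$ pointwise. In the discrete setting this follows from (\ref{contr}). The function $(F_\mu-F_{\sigma_n})_+$ is at most $F_\mu$ on $(0,N)$ and at most $T_{\sigma_n}$ on $(N,\infty)$. Dominated convergence and Corollary \ref{modulus} give (\ref{usc}).

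Assertion (i) implies (ii) by Corollary \ref{modulus} and the description of convergence in $W$. Conversely, $a=1$ in Theorem \ref{sharp} yields
\[
\psi(W_-)\le W_++2\sqrt{W_+}+\HH[\mu]-\HH[\mu_n],\qquad W_\pm=W_\pm(\mu,\mu_n).
\]
So (ii) and (\ref{usc}) imply (i). Assertion (iii) implies (i) by (\ref{contr}) and Lemma \ref{rank}(iii).

Finally assume (i) and (ii). Lemma \ref{rank}(iii) gives the uniform integrability in (iii). Convergence in variation needs proof only in the differential setting. Put $\sigma_n=(\mu+\mu_n)/2$. Taking the union of two optimal sets shows that $2T_{\sigma_n}(2v)\le T_\mu(v)+T_{\mu_n}(v)$, so (\ref{usc}) applies. Hence
\[
0\le\DD[\mu\|\sigma_n]+\DD[\mu_n\|\sigma_n]=2\HH[\sigma_n]-\HH[\mu]-\HH[\mu_n]\to0,
\]
and Pinsker's inequality finishes the proof.
\end{proof}

\section{Nonlinear Domination and Differential Entropy Convergence}\label{general}

In this section we first estimate the largest change of entropy that a domination condition permits, and then deduce the test (\ref{test}). The definitions and Lemma \ref{ratio} apply in both settings. The remaining results concern the differential setting.

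\begin{definition}
A gauge is a continuous, concave, nondecreasing function $\gamma:[0,1]\to[0,\infty)$ with $\gamma(0)=0$. For $\mu\in\hX$, let $\CC(\mu,\gamma)$ be the set of probability measures $\nu$ with $\nu(A)\le\mu(A)+\gamma(\mu(A))$ for all measurable $A$. Put
\begin{gather*}
J_+(\gamma)\doteq\int_1^\infty\gamma(T_\mu(v))\frac{dv}{v},\qquad
J_-(\gamma)\doteq\int_0^1\gamma(F_\mu(v))\frac{dv}{v},\\
S_\pm(\gamma)\doteq\sup\{\pm(\HH[\nu]-\HH[\mu]):\nu\in\CC(\mu,\gamma)\cap\hX\}.
\end{gather*}
\end{definition}

Every $\nu\in\CC(\mu,\gamma)$ satisfies $\nu\ll\mu$. The class $\CC(\mu,\gamma\wedge\eps)$ consists of those $\nu\in\CC(\mu,\gamma)$ with $\|\nu-\mu\|_V\le2\eps$. If $J_\pm(\gamma)$ is finite, then $J_\pm(\gamma\wedge\eps)\to0$ as $\eps\downarrow0$. If it is infinite, then so is $J_\pm(\gamma\wedge\eps)$ for every $\eps>0$, because $\gamma\wedge\eps$ is at least a positive multiple of $\gamma$.

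For the gauge $\iota(t)=t$, (\ref{moments}) gives $J_\pm(\iota)=\E(Y_\mu)_\pm<\infty$. Hence
\[
\eta(\eps)\doteq\eps\left(|\HH[\mu]|+5+2\log\frac1\eps\right)+2J_+(\iota\wedge\eps)+2J_-(\iota\wedge\eps)
\]
tends to $\eta(0)\doteq0$ as $\eps\downarrow0$. This function depends on $\mu$ alone.

\begin{lemma}\label{ratio}
Let $\nu\ll\mu$ and $r=d\nu/d\mu$. Then $\nu\in\CC(\mu,\gamma)$ if and only if
\[
\int(r-1-s)_+\,d\mu\le\max_{0\le t\le1}(\gamma(t)-st)\quad\text{for all }s\ge0.
\]
\end{lemma}

\begin{proof}
For necessity, apply the domination condition to $A=\{r>1+s\}$. For sufficiency, let $\mu(A)>0$ and note that $\nu(A)-\mu(A)\le s\mu(A)+\int(r-1-s)_+\,d\mu$. Take for $s$ the left derivative of $\gamma$ at $\mu(A)$.
\end{proof}

Let $\nu\in\CC(\mu,\gamma)$. Applying the domination condition to the complement of an optimal set for $\mu$, and then to an optimal set for $\nu$, we obtain
\begin{equation}\label{envelope}
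T_\nu\le T_\mu+\gamma(T_\mu),\qquad F_\nu\le F_\mu+\gamma(F_\mu).
\end{equation}

\begin{theorem}\label{extreme}
In the differential setting, let $\mu\in\hX$, $0<\eps<1$, and let $\gamma$ be a gauge with $\gamma(1)\le\eps$. Then, for either sign and with infinite values allowed,
\begin{equation}\label{twosided}
(1-\eps)J_\pm(\gamma)-\eta(\eps)\le S_\pm(\gamma)\le(1+\eps)J_\pm(\gamma)+\eta(\eps).
\end{equation}
\end{theorem}

\begin{proof}
Let $\nu\in\CC(\mu,\gamma)\cap\hX$. By (\ref{contr}), $F_\mu-F_\nu\le F_\mu\wedge\eps$ and $F_\nu-F_\mu\le T_\mu\wedge\eps$. Together with (\ref{envelope}), this gives
\begin{equation}\label{WJ}
W_\pm(\mu,\nu)\le J_\pm(\gamma)+J_\mp(\iota\wedge\eps).
\end{equation}
Theorem \ref{signed} and $\log(1+W)\le W_++W_-$ give
\begin{equation}\label{HW}
\pm(\HH[\nu]-\HH[\mu])\le(1+\eps)W_\pm+\eps\bigl(3+2\log(1/\eps)\bigr).
\end{equation}
The upper bounds follow.

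For the lower bounds we may assume that $\X=(0,\infty)$ and $p=p^*$. Indeed, by Ryff's theorem \cite[Chapter 2, Section 7]{BS} there is a measure preserving map $\tau:\{p>0\}\to\{p^*>0\}$ with $p=p^*\circ\tau$ almost everywhere on $\{p>0\}$. Replacing a density $q$ on $\{p^*>0\}$ by $q\circ\tau$ preserves its entropy and the law of its likelihood ratio. By Lemma \ref{ratio} it also preserves domination. Since $S_\pm\ge0$, we may further assume that $J_\pm(\gamma)>0$ for the sign under consideration.

Let $\gamma'$ be the left derivative, and define
\[
d\rho_+=\gamma'(T_\mu)\,d\mu,\qquad d\rho_-=\gamma'(F_\mu)\,d\mu.
\]
Under $\mu$, both $T_\mu$ and $F_\mu$ are uniform on $(0,1)$. As $\gamma'$ is nonincreasing,
\begin{equation}\label{rho}
\begin{gathered}
\rho_\pm(A)\le\gamma(\mu(A)),\\
\rho_+((v,\infty))=\gamma(T_\mu(v)),\qquad\rho_-((0,v))=\gamma(F_\mu(v)).
\end{gathered}
\end{equation}
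Fubini's theorem then gives $\int(\log v)_\pm\,d\rho_\pm=J_\pm(\gamma)$. Restrict $\rho_+$ to $[1,N]$, or $\rho_-$ to $[1/N,1]$, according to the sign. For large $N$ the restriction has mass $\delta\in(0,\eps]$. Let $Q$ have the normalized restriction as its law. Then
\begin{equation}\label{trunc}
\delta\,\E|\log Q|\to J_\pm(\gamma)\quad\text{as }N\to\infty.
\end{equation}

For the minus sign, let $\sigma$ be the law of $Q$ and put $\nu=(1-\delta)\mu+\delta\sigma$. The density of $\sigma$ is bounded and has bounded support, so (\ref{rho}) gives $\nu\in\CC(\mu,\gamma)\cap\hX$. Gibbs' inequality against the density $\eps v^{\eps-1}$ on $(0,1)$ yields
\[
\HH[\sigma]\le\log(1/\eps)-(1-\eps)\E|\log Q|.
\]
By (\ref{mix}), $\HH[\mu]-\HH[\nu]\ge(1-\eps)\delta\,\E|\log Q|-\eta(\eps)$.

For the plus sign, let $\sigma$ be the law of $UQ$, where $U$ is uniform on $(1-\eps,1)$ and independent of $Q$. Its density is at most $1/\eps$ and has bounded support. Conditioning on $Q$ gives $\HH[\sigma]\ge\E\log(\eps Q)$. For $u\in(1-\eps,1)$, monotonicity of $p$ gives
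\[
\mu(u^{-1}A)=u^{-1}\int_Ap(x/u)\,dx\le\frac{\mu(A)}{1-\eps}.
\]
By (\ref{rho}) and concavity, $\rho_+(u^{-1}A)\le\gamma(\mu(A))/(1-\eps)$. Averaging over $u$, we get $\delta'\sigma(A)\le\gamma(\mu(A))$ with $\delta'=(1-\eps)\delta$. Hence $\nu=(1-\delta')\mu+\delta'\sigma$ lies in $\CC(\mu,\gamma)\cap\hX$, and (\ref{mix}) gives
\[
\HH[\nu]-\HH[\mu]\ge(1-\eps)\delta\,\E\log Q-\eta(\eps).
\]
In both cases (\ref{trunc}) completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
In the differential setting, let $\mu\in\hX$ and let $\gamma$ be a gauge. The following assertions are equivalent.
\begin{enumerate}
\item $J_+(\gamma)+J_-(\gamma)<\infty$.
\item $\CC(\mu,\gamma)\subseteq\hX$, and every sequence in $\CC(\mu,\gamma)$ with $\|\mu_n-\mu\|_V\to0$ satisfies
\[
\DD[\mu_n\|\mu]\to0\quad\text{and}\quad\HH[\mu_n]\to\HH[\mu].
\]
\item Every sequence in $\CC(\mu,\gamma)\cap\hX$ with $d\mu_n/d\mu\to1$ $\mu$-almost everywhere has bounded entropies.
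\end{enumerate}
When they hold, every $\nu\in\CC(\mu,\gamma)$ satisfies, with $\eps=\frac12\|\nu-\mu\|_V$,
\begin{align}
|\HH[\nu]-\HH[\mu]|&\le(1+\eps)\max_\pm J_\pm(\gamma\wedge\eps)+\eta(\eps),\label{rateH}\\
\psi(\DD[\nu\|\mu])&\le\int_0^1(\gamma(t)\wedge\eps)\frac{dt}{t}<\infty.\label{rateD}
\end{align}
\end{theorem}

\begin{proof}
Assume (i) and let $\nu\in\CC(\mu,\gamma)$, $\nu\ne\mu$. By (\ref{moments}) and (\ref{envelope}), $\E|Y_\nu|<\infty$, so $\nu\in\hX$. Since $\nu\ll\mu$, we have $\eps<1$. Theorem \ref{extreme} for $\gamma\wedge\eps$ gives (\ref{rateH}).

For $t\le1$, concavity gives $F_\mu(t)\ge F_\mu(1)t$ and then $\gamma(F_\mu(t))\ge F_\mu(1)\gamma(t)$. Thus
\begin{equation}\label{dini}
\int_0^1\gamma(t)\frac{dt}{t}\le\frac{J_-(\gamma)}{F_\mu(1)}.
\end{equation}
Let $\sigma$ be the law on $(0,1)$ whose density is the nonincreasing rearrangement of $d\nu/d\mu$ with respect to $\mu$. As $\mu$ has no atoms, for $t\le1$ we have
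\[
t\le F_\sigma(t)=\sup_{\mu(A)\le t}\nu(A)\le t+(\gamma(t)\wedge\eps).
\]
By (\ref{dini}) and Lemma \ref{rank}, $\sigma$ has finite entropy. By equimeasurability, $\HH[\mu_0]-\HH[\sigma]=\DD[\nu\|\mu]$. Corollary \ref{modulus}, applied to $\mu_0$ and $\sigma$, gives (\ref{rateD}). The bounds in (\ref{rateH}) and (\ref{rateD}) tend to zero with $\eps$, which proves (ii).

Assertion (ii) implies (iii) by Scheff\'e's lemma. Finally suppose that $J_\pm(\gamma)=\infty$ for one of the signs. Theorem \ref{extreme} gives $S_\pm(\gamma\wedge2^{-n})=\infty$ for every $n$. Choose $\mu_n\in\CC(\mu,\gamma\wedge2^{-n})\cap\hX$ with $\pm\HH[\mu_n]\ge n$. The distances $\|\mu_n-\mu\|_V$ are summable, so $d\mu_n/d\mu\to1$ $\mu$-almost everywhere. Hence (iii) fails.
\end{proof}

\begin{remark}
The bound $d\mu_n/d\mu\le M$ corresponds to $\gamma=(M-1)\iota$, for which (i) always holds. This case is \cite[Theorem 4.1]{PP}.

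To see how much more is allowed, suppose that $p$ is bounded and $\mu$ has a finite moment of some positive order, as for a Gaussian law. Then $F_\mu(v)\le Cv$ and $T_\mu(v)\le Cv^{-c}$ for some $C,c>0$. Together with (\ref{dini}), this shows that $J_+(\gamma)+J_-(\gamma)$ is comparable to $\int_0^1\gamma(t)\,dt/t$, uniformly in $\gamma$. So a gauge of order $(\log(1/t))^{-\alpha}$ near zero passes the test exactly when $\alpha>1$.

For the same $\mu$, apply Theorem \ref{extreme} to $((M_n-1)\iota)\wedge\eps_n$, where $M_n\ge2$ and $\eps_n\to0$. The bounds $d\mu_n/d\mu\le M_n$ and $\|\mu_n-\mu\|_V\le2\eps_n$ force entropy convergence if and only if $\eps_n\log M_n\to0$.
\end{remark}

The following equivalence was proved in \cite[Corollary 3.1]{PP} for uniformly bounded log-densities and a continuous limiting density.

\begin{corollary}
Assume condition (i) of Theorem \ref{main}, and let $\mu_n\in\CC(\mu,\gamma)$. The following assertions are equivalent.
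\begin{enumerate}
\item $\mu_n\Rightarrow\mu$ and $\HH[\mu_n]\to\HH[\mu]$.
\item $\DD[\mu_n\|\mu]\to0$.
\item $\|\mu_n-\mu\|_V\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By (\ref{envelope}), $\{(Y_{\mu_n})_+\}$ is uniformly integrable. So (i) implies (iii) by Theorem \ref{weak}. Theorem \ref{main} and Pinsker's inequality give the other implications.
\end{proof}

Theorem \ref{extreme} also settles integral conditions on the likelihood ratio. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex, vanish exactly at $1$, and satisfy $\Phi(x)/x\to\infty$ as $x\to\infty$. Define
\[
\DD_\Phi[\nu\|\mu]\doteq\int\Phi\left(\frac{d\nu}{d\mu}\right)d\mu,\qquad
\Psi(y)\doteq\max_{x\ge0}\bigl(xy-\Phi(1+x)\bigr)\quad(y\ge0).
\]

\begin{corollary}\label{fdiv}
In the differential setting, let $\mu\in\hX$, and consider sequences $\mu_n\in\hX$ with $\mu_n\ll\mu$.
\begin{enumerate}
\item The conditions $\|\mu_n-\mu\|_V\to0$ and $\sup_n\DD_\Phi[\mu_n\|\mu]<\infty$ always imply $\HH[\mu_n]\to\HH[\mu]$ if and only if $\E\Psi(c|Y_\mu|)<\infty$ for every $c>0$.
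\item The condition $\DD_\Phi[\mu_n\|\mu]\to0$ always implies $\HH[\mu_n]\to\HH[\mu]$ if and only if $\E\Psi(c|Y_\mu|)<\infty$ for some $c>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $w_\pm$ be the nonincreasing rearrangement of $(Y_\mu)_\pm$ on $(0,1)$. For a gauge $\gamma(t)=\int_0^t\phi$, Fubini's theorem gives $J_\pm(\gamma)=\int_0^1\phi w_\pm$.

For sufficiency, let $\phi_n$ be the nonincreasing rearrangement of $(d\mu_n/d\mu-1)_+$ with respect to $\mu$, and put $\gamma_n(t)=\int_0^t\phi_n$. Then $\mu_n\in\CC(\mu,\gamma_n)$ and $\gamma_n(1)=\eps_n\doteq\frac12\|\mu_n-\mu\|_V$. Moreover $\int\Phi(1+\phi_n)\le\DD_\Phi[\mu_n\|\mu]$. Young's inequality on $\{w_\pm>N\}$ gives
\[
J_\pm(\gamma_n)\le N\eps_n+\frac1c\DD_\Phi[\mu_n\|\mu]+\frac1c\,\E\bigl[\Psi(c|Y_\mu|);\,|Y_\mu|>N\bigr].
\]
In case (i), let $n$, then $N$, then $c$ tend to infinity. In case (ii), Jensen's inequality gives $\Phi(1+\eps_n)\le\DD_\Phi[\mu_n\|\mu]$, so $\eps_n\to0$; let $n$ and then $N$ tend to infinity. In both cases $J_\pm(\gamma_n)\to0$, and Theorem \ref{extreme} applies.

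For necessity, suppose that $\E\Psi(c|Y_\mu|)=\infty$. Then $\int_0^1\Psi(cw)=\infty$ for $w=w_+$ or $w=w_-$, and this $w$ is unbounded. Let $\phi_0(t)$ be the least maximizer in the definition of $\Psi(cw(t))$. It is finite and nonincreasing, and
\[
cw\phi_0=\Phi(1+\phi_0)+\Psi(cw).
\]
Given $\eps\in(0,1)$, choose $b$ with $w(b)\ge1/\eps$. Since $\int_0^bw\phi_0=\infty$, there is $a\in(0,b)$ with $\int_a^bw\phi_0=1$. Set $\phi(t)=\phi_0(t+a)$ for $t<b-a$ and $\phi(t)=0$ otherwise. The gauge $\gamma(t)=\int_0^t\phi$ satisfies
\[
\gamma(1)\le\eps,\qquad\int\phi w\ge1,\qquad\int\Phi(1+\phi)\le c.
\]
For $\eps$ below a threshold depending only on $\mu$, Theorem \ref{extreme} provides $\nu\in\CC(\mu,\gamma)\cap\hX$ with $|\HH[\nu]-\HH[\mu]|\ge1/2$.

Let $r=d\nu/d\mu$. Lemma \ref{ratio} gives $\int(r-1-s)_+\,d\mu\le\int(\phi-s)_+$ for all $s\ge0$. On $[0,\infty)$, the function $\Phi(1+x)$ is an integral of the functions $(x-s)_+$, $s\ge0$, against a positive measure. Hence $\int_{\{r>1\}}\Phi(r)\,d\mu\le c$. Since $\Phi(r)\le\Phi(0)(1-r)$ for $r\le1$, we get $\DD_\Phi[\nu\|\mu]\le c+\Phi(0)\eps$. Letting $\eps\downarrow0$ with $c$ fixed gives the counterexample needed in (i). If the expectation is infinite for every $c$, take $c=\eps\downarrow0$ to obtain the one needed in (ii).
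\end{proof}

\begin{remark}
Take $\Phi(x)=|x-1|^\alpha$ with $\alpha>1$. By (\ref{compare}), a uniform $L^\alpha(d\mu)$ bound can replace (\ref{bounded}) for entropy convergence exactly when $\log p\in L^{\alpha/(\alpha-1)}(d\mu)$.
\end{remark}

\section{Discrete Alphabet Sources}\label{discrete}

On a countable alphabet, mass cannot be concentrated on less than one symbol. The integral $J_-$ therefore drops out, and convergence of entropy no longer brings convergence of divergence with it.

Let $\mu\in\hX$. Label its support by $1,2,\ldots$ so that the masses satisfy $p(1)\ge p(2)\ge\cdots$, and put $t_j\doteq\sum_{i>j}p(i)$. The function $T_\mu$ interpolates the $t_j$ linearly. Hence $J_+(\gamma)<\infty$ if and only if
\begin{equation}\label{series}
\sum_{j\ge1}\frac{\gamma(t_j)}{j}<\infty.
\end{equation}

\begin{lemma}\label{disclemma}
In the discrete setting, (\ref{series}) implies $\CC(\mu,\gamma)\subseteq\hX$. For any gauge with $\gamma(1)\le\eps$, where $0<\eps<1$, the bounds (\ref{twosided}) hold for the plus sign, and $S_-(\gamma)\le\eta(\eps)$.
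\end{lemma}

\begin{proof}
Let $\nu\in\CC(\mu,\gamma)$. The inequality $T_\nu-T_\mu\le\gamma(T_\mu)$ holds at integers, as in (\ref{envelope}). Between consecutive integers its left side is affine and its right side is concave, so it holds everywhere. Also $\E(Y_\nu)_-\le1$, because $F_\nu(v)\le v$. Lemma \ref{rank} gives the first assertion.

If $\gamma(1)\le\eps$, we obtain (\ref{WJ}) for the plus sign as before. On $(0,1)$ both concentration functions are linear, so $|F_\nu(v)-F_\mu(v)|\le\eps v$ there. Thus $W_-\le\eps+J_+(\iota\wedge\eps)$. Both upper bounds now follow from (\ref{HW}).

For the lower bound, carry out the construction in Theorem \ref{extreme} for the density $p^*$, which has the same entropy and concentration function as $\mu$. Take the image of the resulting law under $v\mapsto\lceil v\rceil$. This image lies in $\CC(\mu,\gamma)$. It is a mixture of $\mu$ and a finitely supported law, so it lies in $\hX$. By Jensen's inequality on each unit interval, passing to the image does not decrease entropy.
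\end{proof}

\begin{theorem}\label{discmain}
In the discrete setting, let $\mu\in\hX$ and let $\gamma$ be a gauge. Consider the sequences in $\CC(\mu,\gamma)\cap\hX$ that converge pointwise to $\mu$.
\begin{enumerate}
\item All of them satisfy $\HH[\mu_n]\to\HH[\mu]$ if and only if (\ref{series}) holds. Otherwise one of them has $\HH[\mu_n]\to\infty$.
\item All of them satisfy both $\HH[\mu_n]\to\HH[\mu]$ and $\DD[\mu_n\|\mu]\to0$ if and only if
\[
I(\gamma)\doteq\int_0^\infty\gamma\bigl(\mu\{p<e^{-y}\}\bigr)\,dy<\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma \ref{disclemma} to $\gamma\wedge\eps$ and let $\eps\downarrow0$.

For (ii), put $L=-\log p$ and $B_y=\{L>y\}$ on the support of $\mu$. For $\nu\in\hX$ with $\nu\ll\mu$,
\begin{equation}\label{cross}
\DD[\nu\|\mu]+\HH[\nu]-\HH[\mu]=\int L\,d(\nu-\mu)=\int_0^\infty(\nu-\mu)(B_y)\,dy.
\end{equation}
Since $p(i)\le1/i$, we have $T_\mu(e^y)\le\mu(B_y)$, and so $J_+(\gamma)\le I(\gamma)$. If $I(\gamma)<\infty$, the entropies converge by (i). For $\nu\in\CC(\mu,\gamma\wedge\eps)$, the right side of (\ref{cross}) is at most $I(\gamma\wedge\eps)$, which tends to zero with $\eps$. Hence the divergences tend to zero.

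If $I(\gamma)=\infty$, then $I(\gamma\wedge\eps)=\infty$ for each $\eps\in(0,1)$. Form the measure $\rho_+$ of (\ref{rho}) for $p^*$ and $\gamma\wedge\eps$, and let $\rho$ be its image under $v\mapsto\lceil v\rceil$. Then $\rho(A)\le\gamma(\mu(A))\wedge\eps$, with equality for the tails $A=\{i>j\}$. Each $B_y$ is such a tail, so $\int L\,d\rho=\infty$. Let $\rho_N$ be the restriction of $\rho$ to $\{i\le N\}$, and put $\nu=(1-\rho_N(\X))\mu+\rho_N$. This law lies in $\CC(\mu,\gamma\wedge\eps)\cap\hX$, and (\ref{cross}) exceeds $1$ for large $N$. Letting $\eps\downarrow0$ gives a sequence for which the two convergences cannot both hold.
\end{proof}

\begin{remark}
For $\gamma=(M-1)\iota$ we have $I(\gamma)=(M-1)\HH[\mu]$, which recovers \cite[Theorem 5.1]{PP}. In general the two tests differ. For $p(i)=2^{-i}$ and $\gamma(t)=1/(2+\log(1/t))$, the series (\ref{series}) converges while $I(\gamma)=\infty$.
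\end{remark}

\begin{corollary}\label{discf}
Corollary \ref{fdiv} holds in the discrete setting with $\E\Psi(c|Y_\mu|)$ replaced by $\sum_ip(i)\Psi(c\log i)$.
\end{corollary}

\begin{proof}
Repeat its proof with Lemma \ref{disclemma} in place of Theorem \ref{extreme}, using $w_+$ only. This gives the criteria with $\E\Psi(c(Y_\mu)_+)$. If $Y_\mu=\log R$, then $\lceil R\rceil$ has law $\mu$ and $(Y_\mu)_+\le\log\lceil R\rceil\le(Y_\mu)_++\log2$. By convexity of $\Psi$, the additive constant is absorbed by doubling $c$.
\end{proof}

\begin{remark}
For Kullback--Leibler divergence, $\Psi(y)=e^y-1-y$. The criterion in part (ii) becomes $\sum_ip(i)i^c<\infty$ for some $c>0$, which is the power domination condition of Harremo\"es \cite[Theorem 21]{PH}. Corollary \ref{discf} also covers weaker divergences. If $\Phi(x)$ grows like $x(\log x)^\alpha$ with $0<\alpha<1$, the criterion is $\sum_ip(i)\exp(c(\log i)^{1/\alpha})<\infty$ for some $c>0$.
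\end{remark}

\section{Conclusion}\label{concl}

For each limit of finite entropy, we have identified all gauges that can replace the bounded likelihood ratio in the Piera--Parada theorem. In the differential setting one integral test governs the conclusion. In the discrete setting, convergence of entropy alone has a strictly weaker test than joint convergence of entropy and divergence. The underlying estimates also give the exact modulus of continuity of differential entropy on $\R^k$ with respect to the Wasserstein distance between log-ranks.

The integral tests are necessary for convergence along all dominated sequences, and a particular sequence may converge although they fail. For individual sequences, Corollary \ref{notight} gives a necessary and sufficient condition under the growth assumption (\ref{growth}). Remark \ref{growthsharp} shows that this criterion can fail without that assumption. We do not claim that the error terms in Theorems \ref{signed} and \ref{extreme} are optimal.

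\begin{thebibliography}{99}

\bibitem{HY} S.-W. Ho and R. W. Yeung, ``On the discontinuity of the Shannon information measures,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, pp. 5362--5374, 2009.

\bibitem{GH} M. Godavarti and A. Hero, ``Convergence of differential entropies,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, pp. 171--176, 2004.

\bibitem{GGA} H. Ghourchian, A. Gohari and A. Amini, ``Existence and continuity of differential entropy for a class of distributions,'' \emph{IEEE Commun. Lett.}, vol. 21, pp. 1469--1472, 2017.

\bibitem{PH} P. Harremo\"es, ``Information topologies with applications,'' in \emph{Entropy, Search, Complexity}. Springer, 2007, pp. 113--150.

\bibitem{PP} F. J. Piera and P. Parada, ``On convergence properties of Shannon entropy,'' \emph{Probl. Inf. Transm.}, vol. 45, pp. 75--94, 2009. Statement numbers refer to arXiv:0710.1275.

\bibitem{SP} J. F. Silva and P. Parada, ``Shannon entropy convergence results in the countable infinite case,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

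\bibitem{G} M. Godavarti, ``Convergence of differential entropies -- II,'' arXiv:2602.13493, 2026.

\bibitem{A} K. M. R. Audenaert, ``A sharp Fannes-type inequality for the von Neumann entropy,'' arXiv:quant-ph/0610146, 2006.

\bibitem{BDJS} S. Becker, N. Datta, M. G. Jabbour and M. E. Shirokov, ``Optimal continuity bound for the von Neumann entropy under energy constraints,'' arXiv:2410.02686, 2024.

\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 3992--4002, 2016.

\bibitem{BS} C. Bennett and R. Sharpley, \emph{Interpolation of Operators}. Academic Press, 1988.

\bibitem{Wy} A. D. Wyner, ``An upper bound on the entropy series,'' \emph{Inform. Control}, vol. 20, pp. 176--181, 1972.

\bibitem{AO} N. Alon and A. Orlitsky, ``A lower bound on the expected length of one-to-one codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, pp. 1670--1672, 1994.

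\bibitem{Gi} D. Gilat, ``The best bound in the $L\log L$ inequality of Hardy and Littlewood and its martingale counterpart,'' \emph{Proc. Amer. Math. Soc.}, vol. 97, pp. 429--436, 1986.

\bibitem{PH2} P. Harremo\"es, ``Some new maximal inequalities,'' \emph{Statist. Probab. Lett.}, vol. 78, pp. 2776--2780, 2008.

\bibitem{Sa} I. Sason, ``Entropy bounds for discrete random variables via maximal coupling,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, pp. 7118--7131, 2013.

\bibitem{BL} J. M. Borwein and A. S. Lewis, ``Convergence of best entropy estimates,'' \emph{SIAM J. Optim.}, vol. 1, pp. 191--205, 1991.

\end{thebibliography}

\end{document}
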